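# Distortions Multiply: Unions of Nearly Euclidean Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Makarychev and Makarychev proved that a union of two metric spaces of Euclidean distortions $D_1$ and $D_2$ has Euclidean distortion $O(D_1D_2)$. Their work left open whether the product is necessary, and how the distortion grows with the number of pieces. We show that the product is necessary: for every fixed $k$, the worst distortion of a union of $k$ pieces is of order $D_1\cdots D_k$. For pieces of a fixed distortion $D>1$, we show that it lies between $k^{D-1-o(1)}$ and $O(k^{D+3/2})$. The distortion of the pieces thus becomes the exponent of their number, and no polylogarithmic bound holds even for nearly isometric pieces. Our examples resemble orthogonal deep neural networks. The embedding of each piece pays for one layer, whereas an embedding of the union pays for all of them.

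## 1 Introduction

Euclidean representations of a metric space are often available only piece by piece. It is then natural to ask how well the whole space can be represented, with no assumption on distances between pieces beyond the triangle inequality. Makarychev and Makarychev [10] showed that two pieces of distortions $D_1,D_2$ always have a union of distortion $O(D_1D_2)$. Iterating their theorem gives $(O(D))^k$ for $k$ pieces of distortion $D$.

The immediate lower bounds are much smaller. They are $\max_iD_i$, and the $\Omega(\log k)$ bound for expanders on $k$ points [8]. They leave room for a bound $O(D_1+D_2)$ for two pieces. They also leave room for a robust form of Bourgain's theorem [3], in which $k$ nearly Euclidean pieces cost about as much as $k$ points. We rule out both possibilities.

Our construction has a parallel in the analysis of orthogonal deep neural networks by Jia *et al.* [5]. They divide the input space of a network into linear regions, on which the activations select rows of the weight matrices. Local distortion is then estimated by a product over the layers, to which an isometric layer contributes nothing.

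Two similar effects occur in our space. Its layers have orthonormal weights and piecewise linear activations, with one activation for each piece. A piece descends to the next layer only along directions in which its own activation is an isometry, so its distortion does not accumulate. Every direction, apart from a negligible fraction, is refined by some piece. An embedding of the union therefore pays the product of the average slopes of all the layers.

We also prove an upper bound of the same form. It eliminates one piece at a time and averages over the choice of the piece.

### 1.1 Relations with existing works

#### 1.1.1 Unions of metric spaces

The closest work is [10], which also gives a lower bound approaching $3$ for two isometrically Euclidean pieces. Mendel and Naor [11] treat the analogous problem for embeddings into ultrametrics. Unions of many Euclidean pieces, and their relation to Lipschitz extension constants, are the subject of recent work by Chakarov *et al.* [4]. We do not use their results, and we claim no improvement in the isometric case $D=1$. Our main contribution is the lower bounds for $D>1$. We know of no earlier lower bound that is superlinear in $D$ or polynomial in $k$.

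#### 1.1.2 Local isometry of deep networks

With [5] we share the description of a layer by linear regions and row selection, and the cascading of local bounds through orthonormal weights. That paper uses them to study generalization. We prove all the estimates that we need directly.

#### 1.1.3 Lipschitz extension

Large Euclidean subspaces of normed spaces were used to obstruct Lipschitz extension by Johnson and Lindenstrauss [6]. Our clipping of coefficients follows Lyubarskii and Vershynin [9], and our smoothing argument is related to Begun's [2]. The duality between extension and energy inequalities goes back to Ball [1]. Extending the embedding of each piece and appending distance functions is the scheme of [10].

### 1.2 Contributions

Let $U(D_1,\dots,D_k)$ be the worst distortion of a union of pieces of distortions $D_1,\dots,D_k$. Write $U_k(D)$ when all of these equal $D$.

- We prove $U(D_1,\dots,D_k)\ge D_1\cdots D_k/(6^kk!)$. In particular, the bound of [10] is optimal up to an absolute constant for all $D_1,D_2$.
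- We prove $k^{D-1-o(1)}\le U_k(D)\le O(k^{D+3/2})$ for every fixed $D>1$.
- We prove $U_k(D)=\binom{k+D}{k}^{\Theta(1)}$ uniformly in $k\ge1$ and $D\ge3$.

## 2 Problem Statement

### 2.1 The union problem and its distortion

We write $|\cdot|$ for Hilbert norms and $\|\cdot\|_F$ for the Frobenius norm. The *Euclidean distortion* $c_2(X)$ of a metric space $(X,d)$ is the infimum of the numbers $D$ for which some map $\varphi$ into a Hilbert space satisfies
$$d(x,y)\le|\varphi(x)-\varphi(y)|\le D\,d(x,y)\qquad(x,y\in X).$$
By standard compactness arguments, the infimum is attained when finite, and $c_2(X)$ is the supremum of the distortions of the finite subsets of $X$.

**Definition 1 (Distortion of a union).** $U(D_1,\dots,D_k)$ is the supremum of $c_2(X)$ over metric spaces $X=A_1\cup\dots\cup A_k$ with $c_2(A_i)\le D_i$ for all $i$.

Restricting to finite $X$ does not change this supremum. For $\beta\ge0$ we put
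$$P_k(\beta)=\binom{k+\beta}{k}=\prod_{b=1}^k\Big(1+\frac\beta b\Big),$$
which is of order $k^\beta$ for fixed $\beta$.

### 2.2 Known results

**Theorem 2.1 (Kirszbraun [7]).** A Lipschitz map from a subset of a Euclidean space into a Hilbert space extends to the whole space with the same Lipschitz constant.

**Theorem 2.2 ([10]).** $U(D_1,D_2)\le7D_1D_2+2(D_1+D_2)$.

By induction, Theorem 2.2 gives $U(D_1,\dots,D_k)\le11^{k-1}D_1\cdots D_k$.

### 2.3 Notations of a layer

Let $I$ be a nonempty finite set of *colors*, with slopes $R_i>1$. Define $g>1$ and $\lambda_i>0$ by
$$\frac1{g-1}=\sum_{i\in I}\frac1{R_i-1},\qquad \lambda_i=\frac{g-1}{R_i-1}.\tag{1}$$
Cut $[0,1]$ into intervals of lengths $\lambda_i$, give the $i$-th interval color $i$, and repeat with period one.

The *activation* $\sigma_i:\mathbb R\to\mathbb R$ is continuous and vanishes at $0$. It has slope $R_i$ on intervals of color $i$ and slope $1$ elsewhere. Every activation has average slope $g$, and $g\le R_i$. Hence
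$$\sigma_i(u)=gu\quad(u\in\mathbb Z),\qquad|\sigma_i(u)-gu|\le g\quad(u\in\mathbb R).\tag{2}$$
Activations act on vectors coordinatewise.

We divide $x\in\mathbb R^m$, where $m=Mp$, into *blocks* $x_1,\dots,x_M\in\mathbb R^p$. The *skeleton* $\mathcal K$ consists of the points with at most one block outside $\mathbb Z^p$. It is a union of $p$-dimensional *cells*. In a cell, one block ranges over a product of colored intervals, and the others are fixed integer vectors. Each free coordinate of a cell therefore has a color, and every $\sigma_i$ is affine on every cell.

For a parameter $t>0$, we set
$$\nu=\frac{1-1/g}{t},\qquad\alpha=\sqrt{1+\nu^2},\qquad\Lambda_0=\max\Big\{\sqrt{1+t^2},\ \min\{g,\sqrt3\}\Big\}.\tag{3}$$

## 3 Lower bounds for unions

We first construct one layer, then show that layers can be cascaded without worsening the pieces. The main results follow by choosing the parameters.

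### 3.1 Local isometry in one layer

**Lemma 3.1.** For every integer $p\ge1$ and $\eta\in(0,1)$, there are $m=Mp$, a subspace $E\subset\mathbb R^m$ with $\dim E\ge(1-\eta)m$, a linear map $B:\mathbb R^m\to\mathbb R^m\oplus\mathbb R^{m'}$, and a norm $\|\cdot\|\ge|\cdot|$ on $\mathbb R^m$ with the following properties.

(a) If $x$ is supported on one block, then $\|x\|=|Bx|=\alpha|x|$.

(b) If $x\in E$, then $Bx=(x,0)$ and $\|x\|=g|x|$.

(c) For all $x,x'\in\mathcal K$ and $i\in I$,
$$\frac{\|x-x'\|}{\Lambda_0+\eta}\le|B\sigma_i(x)-B\sigma_i(x')|\le(R_i+\eta)\|x-x'\|.$$

Appendix A contains the proof.

*Remark.* By (a), the map $B\sigma_i$ is an exact isometry along those coordinates of a cell whose color is not $i$. The norm is Euclidean on each block and also on $E$, but the two scales differ by $g/\alpha$. This ratio is what the layer contributes to the lower bound.

### 3.2 Cascading the layers

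Fix $\Lambda>1$ and numbers $D_i>\Lambda R_i$. The next definition describes spaces that look Euclidean from afar, although their fine structure forces Lipschitz maps to contract.

**Definition 2 (Model).** An *$I$-model of gain $\Gamma>0$* is a metric space $(Y,d)$ with a map $\pi:Y\to\mathbb R^n$, $n\ge1$, such that the following hold for some finite $C$.

**(M1)** The set $\pi(Y)$ is $C$-dense, and $\big|d(y,y')-|\pi y-\pi y'|\big|\le C$ for all $y,y'$.

**(M2)** There are a cover $Y=\bigcup_{i\in I}A_i$ and maps $\varphi_i:A_i\to\mathbb R^n\oplus\ell_2$ satisfying
$$|\varphi_i(y)-(\pi y,0)|\le C,\qquad d(y,y')\le\Lambda|\varphi_i(y)-\varphi_i(y')|\le D_i\,d(y,y').$$

**(M3)** For every $\Omega\subset\mathbb R^n$ and every $1$-Lipschitz $\psi:\pi^{-1}(\Omega)\to\ell_2$, there is a $C^1$ map $\tilde\psi:\mathbb R^n\to\ell_2$ with $|\tilde\psi\circ\pi-\psi|\le C$ on $\pi^{-1}(\Omega)$. It satisfies $\|\nabla\tilde\psi(\xi)\|_F\le\sqrt n/\Gamma$ whenever the ball of radius $C$ about $\xi$ lies in $\Omega$.

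When $I$ is empty, (M2) is omitted.

**Example 1.** For every $I$, the real line is an $I$-model of gain $1$, with $A_i=\mathbb R$ and identity maps. For (M3), extend $\psi$ by Theorem 2.1 and average it over unit intervals.

**Lemma 3.2.** A model $Y$ of gain $\Gamma$ has $c_2(Y)\ge\Gamma$.

Appendix B contains the proof.

**Lemma 3.3.** Let $I$ be nonempty, use the notation (1) and (3), and assume $\Lambda_0<\Lambda$. Suppose that for each $j\in I$ there is an $(I\setminus\{j\})$-model of gain $\Gamma_j$. Then there is an $I$-model of gain $\Gamma$ whenever
$$\frac1\Gamma>\frac\alpha g\sum_{j\in I}\frac{\lambda_j}{\Gamma_j}.\tag{4}$$

Appendix C contains the proof.

*Remark.* Read from coarse to fine, the construction is a deep network. The inclusion $E\to\mathbb R^m$ is a weight matrix with orthonormal columns. The activation pattern selects rows of one color $j$, and these feed a smaller model from which piece $j$ is absent. The constants $D_i$ stay the same at every depth.

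### 3.3 Main results of lower bound

**Theorem 3.1.** For all $k\ge1$ and $D_1,\dots,D_k\ge1$,
$$\frac{D_1\cdots D_k}{6^k\,k!}\le U(D_1,\dots,D_k)\le11^{k-1}D_1\cdots D_k.$$

*Proof.* Only the lower bound is new. We may leave empty every piece with $D_i<3$, since deleting its index increases the claimed bound. If no index remains, the claim is trivial. So assume that all $D_i\ge3$, and choose
$$\Lambda=7/4,\qquad t=\sqrt2,\qquad R_i=1+0.23D_i.\tag{5}$$
Then $\Lambda R_i<D_i$. For every nonempty color set we also have $\Lambda_0=\sqrt3<\Lambda$ and $\alpha\le\sqrt{3/2}$.

We claim that every $I\subset\{1,\dots,k\}$ has a model of gain
$$\Gamma_I=\frac1{|I|!}\prod_{i\in I}\frac{D_i}6.$$
Example 1 covers the empty set. For nonempty $I$, (1) gives $\alpha\lambda_j/g<\alpha/(R_j-1)<6/D_j$. Therefore
$$\frac\alpha g\sum_{j\in I}\frac{\lambda_j}{\Gamma_{I\setminus\{j\}}}<\sum_{j\in I}\frac{6}{D_j\,\Gamma_{I\setminus\{j\}}}=\frac1{\Gamma_I}.$$
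Lemma 3.3 proves the claim by induction. Now apply Lemma 3.2 and (M2). ∎

**Theorem 3.2.** If $D\ge3$, then $U_k(D)\ge P_k(D/6)$ for all $k$. If $1<R<D$, there is $c=c(R,D)>0$ such that $U_k(D)\ge c\,k^{R-1}$ for all $k$.

*Proof.* Take all slopes equal to $R$. A layer with $b$ colors has $\lambda_j=1/b$ and $g_b=1+(R-1)/b$. By Lemma 3.3, passing from $b-1$ colors to $b$ multiplies the gain by any number below $g_b/\alpha_b$, provided $\Lambda_0<\Lambda$.

For the first statement, use (5) and put $x=1-1/g_b\in(0,1)$. Then $\alpha_b=\sqrt{1+x^2/2}\le1+x/4$, so
$$\frac{g_b}{\alpha_b}\ge g_b\Big(1-\frac x4\Big)=1+\frac34(g_b-1)>1+\frac D{6b}.$$
Multiply over $b=1,\dots,k$ and apply Lemma 3.2.

For the second statement, choose $\Lambda$ and $t>0$ with $\sqrt{1+t^2}<\Lambda<D/R$. Choose $b_0$ such that $g_b<\Lambda$ for all $b>b_0$. Start from Example 1 with $b_0$ colors, and add the layers $b=b_0+1,\dots,k$. This gives
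$$U_k(D)\ge\prod_{b=b_0+1}^k\frac{g_b}{\alpha_b}.$$
Since $\alpha_b=1+O(b^{-2})$, the product of the denominators is bounded. The product of the numerators is of order $k^{R-1}$. ∎

## 4 An upper bound of the same form

### 4.1 Extension across many pieces

Extending a map across one piece after another costs a factor of order $D$ each time. Averaging over the pieces divides the extra cost among them.

**Lemma 4.1.** Let a finite metric space $X$ be the disjoint union of a nonempty set $V$ and sets $A_1,\dots,A_b$ with $c_2(A_i)\le D$. Every $1$-Lipschitz map $V\to\ell_2$ has a $P_b(D+1)$-Lipschitz extension to $X$.

Appendix D contains the proof.

### 4.2 Main results of upper bound

**Theorem 4.1.** For all $k\ge1$ and $D\ge1$, we have $U_k(D)\le4D\sqrt k\,P_{k-1}(D+1)$.

*Proof.* We may assume that $X$ is finite and that its pieces are disjoint and nonempty. Put $L=DP_{k-1}(D+1)$. By Lemma 4.1, a noncontracting $D$-Lipschitz embedding of $A_i$ extends to an $L$-Lipschitz map $\Phi_i$ on $X$. The map
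$$\Theta_i=\big(\Phi_i,\ (1+L)\,d(\cdot,A_i)\big)$$
is $\sqrt2(1+L)$-Lipschitz.

Let $x\in A_i$ and $y\in X$, and let $a\in A_i$ be nearest to $y$. Then
$$d(x,y)\le|\Phi_i(x)-\Phi_i(a)|+d(a,y)\le|\Phi_i(x)-\Phi_i(y)|+(1+L)d(y,A_i).$$
The right side is at most $\sqrt2\,|\Theta_i(x)-\Theta_i(y)|$. Hence $\bigoplus_i\Theta_i$ has distortion at most $2\sqrt k(1+L)\le4\sqrt k\,L$. ∎

**Corollary 4.1.** For every fixed $D>1$,
$$D-1\le\liminf_{k\to\infty}\frac{\log U_k(D)}{\log k}\le\limsup_{k\to\infty}\frac{\log U_k(D)}{\log k}\le D+\frac32.$$
For all $k\ge1$ and $D\ge3$,
$$\binom{k+D}k^{1/6}\le U_k(D)\le\binom{k+D}k^5.$$

*Proof.* The first statement follows from Theorems 3.2 and 4.1 on letting $R\to D$. For the second, Bernoulli's inequality gives $P_k(D/6)^6\ge P_k(D)$ and $P_{k-1}(D+1)\le P_k(D)^2$. Each of $4$, $D$ and $\sqrt k$ is at most $P_k(D)$. ∎

## 5 Conclusion

We have determined the distortion of a union of any fixed number of pieces up to a constant factor: it is the product of their distortions. For many pieces of a fixed distortion $D>1$, the growth is polynomial, with exponent $D$ up to an additive constant. The exact exponent in $[D-1,D+3/2]$ remains open. Our construction needs $D>1$ and gives no new lower bound for isometrically Euclidean pieces.

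## References

[1] K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.* 2, 1992.

[2] B. Begun. A remark on almost extensions of Lipschitz functions. *Israel J. Math.* 109, 1999.

[3] J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.* 52, 1985.

[4] D. Chakarov, S. Mahabadi, Y. Makarychev, and A. Vakilian. Bourgain's theorem for a union of Euclidean metric spaces. arXiv:2611.08546, 2026.

[5] K. Jia, S. Li, Y. Wen, T. Liu, and D. Tao. Orthogonal deep neural networks. arXiv:1905.05929, 2019.

[6] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.

[7] M. D. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* 22, 1934.

[8] N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica* 15, 1995.

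[9] Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inform. Theory* 56, 2010.

[10] K. Makarychev and Y. Makarychev. A union of Euclidean metric spaces is Euclidean. *Discrete Analysis*, 2016. arXiv:1602.08426.

[11] M. Mendel and A. Naor. Ultrametric skeletons. *Proc. Natl. Acad. Sci. USA* 110, 2013.

## Appendix A. Proof of Lemma 3.1

We choose a large integer $T$ and then a small $\mu>0$. Terms written $o(1)$ tend to zero as $T\to\infty$ and $\mu T\to0$, uniformly in the points considered.

**The weights.** Take unit vectors $u_1,\dots,u_M\in\mathbb R^r$ with $r\le\eta M$ and $|\langle u_a,u_{a'}\rangle|\le\mu$ for $a\ne a'$. By Hoeffding's inequality, normalized random sign vectors will do when $M=\lceil r/\eta\rceil$ and $r$ is large. Define
$$Qx=\sum_au_a\otimes x_a,\qquad E=\ker Q,\qquad Bx=(x,\nu Qx).$$
Then $\dim E\ge m-rp\ge(1-\eta)m$, and $Q$ is isometric on each block. If $x$ has at most $N$ nonzero blocks, then
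$$\big||Qx|^2-|x|^2\big|\le\mu N|x|^2.\tag{6}$$

**The norm.** For a unit vector $e\in E$, clip each block of $ge$ radially to norm at most one, and let $q$ be the part removed. Thus
$$|q_a|=(g|e_a|-1)_+\le(g-1)|e_a|,$$
and at most $g^2$ blocks of $q$ are nonzero. In particular, $\sum_a|q_a|\le g^2$. Put $z(e)=ge-Q^\top Qq$. Then
$$|z(e)_a|\le\min\{1,g|e_a|\}+\mu g^2,\qquad|Qq|\le(g-1)\sqrt{1+\mu g^2}.\tag{7}$$
Define
$$\|x\|=\max\Big\{|Bx|,\ \sup_e|\langle z(e),x\rangle|\Big\}.$$
On one block we have $|Bx|=\alpha|x|$, while the supremum is at most $(1+\mu g^2)|x|$. Since $\alpha>1$, (a) holds for small $\mu$. On $E$ we have $\langle z(e),x\rangle=g\langle e,x\rangle$, which gives (b).

**The two-sided bound.** Let $x,x'\in\mathcal K$, and put $\Delta=x-x'$ and $w=\sigma_i(x)-\sigma_i(x')$. In every block, $|\Delta_a|\le|w_a|\le R_i|\Delta_a|$. By (2), $w_a=g\Delta_a$ outside at most two exceptional blocks, and
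$$|B(w-g\Delta)|\le2\alpha g\sqrt p.\tag{8}$$

*Case 1: $\Delta$ has more than $T$ nonzero blocks.* All but two of them are integer vectors, so $|B\Delta|\ge|\Delta|\ge\sqrt{T-2}$. By (8), $|Bw|=(g+o(1))|B\Delta|$. This gives the upper bound in (c), because $g\le R_i$. By (7) and the identity $g-1=gt\nu$,
$$|\langle z(e),\Delta\rangle|\le g|\Delta|+|Qq|\,|Q\Delta|\le(1+o(1))\,g\sqrt{1+t^2}\,|B\Delta|.$$
Hence $\|\Delta\|\le(\sqrt{1+t^2}+o(1))|Bw|$.

*Case 2: $\Delta$ has at most $T$ nonzero blocks.* The same is true of $w$. By (6), $|B\Delta|=(\alpha+o(1))|\Delta|$ and $|Bw|=(\alpha+o(1))|w|$. Therefore
$$(1-o(1))|B\Delta|\le|Bw|\le(R_i+o(1))|B\Delta|.$$
Also, by (7),
$$|\langle z(e),\Delta\rangle|\le\sum_a\min\{1,g|e_a|\}\,|\Delta_a|+\mu g^2\sqrt T\,|\Delta|.$$
The sum is at most $g|\Delta|\le g|w|$. Moreover, each exceptional term is at most $|w_a|$, and every other term is at most $|e_a||w_a|$. By Cauchy–Schwarz, the sum is thus also at most $\sqrt3|w|$. Since $|w|\le|Bw|$, we obtain $\|\Delta\|\le(\min\{g,\sqrt3\}+o(1))|Bw|$.

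The two cases prove (c). ∎

## Appendix B. Proof of Lemma 3.2

Let $\psi$ be a Hilbert space embedding of $Y$ with
$$d(y,y')/L\le|\psi(y)-\psi(y')|\le d(y,y').$$
Choose a countable $Y_0\subset Y$ such that $\pi(Y_0)$ is $(C+1)$-dense. Project $\psi$ onto the closed span of $\psi(Y_0)$. It now takes values in $\ell_2$, remains $1$-Lipschitz, and keeps its lower bound on $Y_0$.

Apply (M3) with $\Omega=\mathbb R^n$. The resulting $\tilde\psi$ is Lipschitz, so (M1) gives
$$|\tilde\psi(\xi)-\tilde\psi(\xi')|\ge|\xi-\xi'|/L-O(1).$$
Integrate along the segments parallel to the $l$-th axis in $[0,S]^n$. For large $S$, the mean of $|\partial_l\tilde\psi|^2$ over this cube is at least $(1/L-O(1/S))^2$. Summing over $l$ and letting $S\to\infty$ yields $n/L^2\le n/\Gamma^2$. ∎

## Appendix C. Proof of Lemma 3.3

**Step 1: Parameters.** Let $\pi_j:Y_j\to\mathbb R^{n_j}$ be the given models, with metrics $d_j$ and a common constant $C$. By (4), we can choose $p>2\sum_jn_j$ and $\eta\in(0,1)$ such that $\Lambda_0+\eta<\Lambda$, $\Lambda(R_i+\eta)<D_i$ for all $i$, and
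$$\frac{\alpha}{g\sqrt{1-\eta}}\sum_j\Big(\frac{\lambda_j}{\Gamma_j}+\sqrt{\frac{n_j}p}\Big)<\frac1\Gamma.\tag{9}$$
Apply Lemma 3.1. Fix $K_0$ with $\|x\|\le K_0|x|$, and put $K=K_0+3$.

We will choose a large integer $S$, a small $h>0$, and a small $\delta>0$, in this order. We require $2\delta C\le h$ and put $\kappa=\alpha\delta C$. Constants in $O(\cdot)$ depend only on the layer and the given models.

**Step 2: The space.** Retain the cells contained in the $(S+1)\sqrt m$-neighborhood of $E$. In each cell, divide the free coordinates of color $j$ into *batches* of size $n_j$, with fewer than $n_j$ left over. Every cell has at least one batch.

A *slice* for a batch $J$ is a box in the cell of the following form. Its coordinates in $J$ range over their intervals, shortened by $h$ at both ends. Its other free coordinates are fixed at interior values. The slice has the color of $J$.

For each batch, choose finitely many slices whose vectors of fixed values are $h$-dense among all possible such vectors. Since $p>2\sum_jn_j$, any two slices of a cell have a common fixed coordinate. We can therefore make them disjoint. Use the same pattern in cells that are integer translates of each other. There are finitely many patterns, and each slice is compact in the relative interior of its cell. Hence distinct slices are at Euclidean distance at least some $s>0$, independent of $\delta$.

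Identify a slice $F$ of color $j$ with a box in $\mathbb R^{n_j}$ through its batch coordinates. Let $Y_F$ be a copy of $\{y\in Y_j:\delta\pi_j(y)\in F\}$, with metric $\alpha\delta d_j$. Let $\omega(y)\in F\subset\mathbb R^m$ be the point with batch coordinates $\delta\pi_j(y)$. Put
$$Y=\bigsqcup_FY_F,\qquad\rho(y,y')=\|\omega y-\omega y'\|.$$
By (M1) and Lemma 3.1(a), the metric of each $Y_F$ differs from $\rho$ by at most $\kappa$.

Let $d$ be the shortest-path metric generated by the metrics of the $Y_F$ and by jumps of length $\rho+3\kappa$ between different slices. A path with $N\ge1$ jumps has at most $N+1$ stretches inside slices. Its length is therefore at least
$$\rho+3N\kappa-(N+1)\kappa\ge\rho+\kappa,$$
where $\rho$ refers to its endpoints. It follows that
$$d=\alpha\delta d_j\ \text{ on each }Y_F,\qquad|d-\rho|\le3\kappa\ \text{ on }Y.\tag{10}$$

**Step 3: Properties (M1) and (M2).** Identify $E$ with $\mathbb R^n$, and put $\pi=g\,\Pi_E\circ\omega$, where $\Pi_E$ is the orthogonal projection. The sets $\omega(Y)$ and $E$ are at finite Hausdorff distance. Thus (10) and Lemma 3.1(b) give (M1).

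Suppose $|I|\ge2$. Let $A_i$ consist of the points of piece $i$ in all the sets $Y_F$ of color other than $i$. These sets cover $Y$.

Consider a slice $F$ of color $j\ne i$. On its batch coordinates, $B=\alpha\iota_F$ for a linear isometry $\iota_F$. Write $\varphi_i^j$ for the embedding of piece $i$ in $Y_j$, and define on $A_i\cap Y_F$
$$\varphi_i(y)=(B\sigma_i(\omega y),0)+\alpha\delta\,(\iota_F\oplus\mathrm{id})\big(\varphi_i^j(y)-(\pi_jy,0)\big).$$

The activation $\sigma_i$ has slope one along $F$. Hence on $A_i\cap Y_F$, the map $\varphi_i$ is a translate of $\alpha\delta(\iota_F\oplus\mathrm{id})\varphi_i^j$. Pairs in one slice therefore inherit the two-sided bound in (M2) exactly.

For pairs in different slices, we have $\rho\ge s$, and the second term of $\varphi_i$ has norm at most $\kappa$. When $\kappa/s$ is small, the two-sided bound follows from Lemma 3.1(c), (10), and the strict inequalities of Step 1.

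If $I=\{i\}$, take $A_i=Y$ and $\varphi_i=B\sigma_i\circ\omega$. Here we use the real line of Example 1 as the given model for the empty color set; this is the only such model used in the paper, and the lemma is to be read with that convention. The map $\varphi_i$ stretches each $Y_F$ by exactly $R_i$. Pairs in different slices are treated as above.

In both cases, (2) and Lemma 3.1(b) show that $\varphi_i-(\pi,0)$ is bounded, where we regard the target as $E\oplus\ell_2$. This proves (M2).

**Step 4: Contraction in one cell.** Let $\psi$ be $1$-Lipschitz on $\pi^{-1}(\Omega)$. Choose a maximal subset of its domain whose $\omega$-images are $\kappa$-separated. By (10), $\psi$ is a $K$-Lipschitz function of $\omega$ on this subset. Theorem 2.1 gives a $K$-Lipschitz map $\Psi:\mathbb R^m\to\ell_2$ with
$$|\Psi\circ\omega-\psi|\le2K\kappa.\tag{11}$$

Consider a retained cell all of whose sets $Y_F$ lie in $\pi^{-1}(\Omega)$. For a free coordinate $l$, let $v_l$ be the mean of $\partial_l\Psi$ over the cell. Equivalently, $v_l$ is the difference of the means of $\Psi$ over the two opposite facets, divided by the side length.

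Let $F$ be a slice for a batch $J$ of color $j$. Let $F^\circ$ be $F$ shortened by a further $h$ at each end. Apply (M3) for $Y_j$ to $\psi/(\alpha\delta)$ on $\pi_j^{-1}(F/\delta)$, and rescale. We obtain a map $\chi$ with $|\chi\circ\omega-\psi|\le\kappa$ on $Y_F$ and
$$\|\nabla\chi\|_F\le\alpha\sqrt{n_j}/\Gamma_j$$
on the $\delta C$-neighborhood of $F^\circ$ in the slice. Every point of $F^\circ$ is within $\delta C$ of $\omega(Y_F)$. Hence (11) gives $|\Psi-\chi|=O(\delta)$ on $F^\circ$.

The vector $(v_l)_{l\in J}$ is an average of the corresponding facet quotients over the sections of the cell parallel to $J$. Move each section to a nearest slice, shrink it to $F^\circ$, and replace $\Psi$ by $\chi$. These operations change its quotients by $O(h+\delta)$. The new quotients form the mean Jacobian of $\chi$ over $F^\circ$. Thus
$$\sum_{l\in J}|v_l|^2\le\alpha^2n_j/\Gamma_j^2+O(h+\delta).$$

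Every point of the cell is within $O(h+\delta)$ of $\omega(Y_F)$ for one of its slices. By (10), (11) and Lemma 3.1(a), any two points of the cell satisfy
$$|\Psi(x)-\Psi(x')|\le\alpha|x-x'|+O(h+\delta).$$
So $|v_l|\le\alpha+O(h+\delta)$ for each leftover coordinate. If the cell has $p_j$ coordinates of color $j$, we conclude that
$$\sum_{l\text{ of color }j}|v_l|^2\le\alpha^2\Big(\frac{p_j}{\Gamma_j^2}+n_j\Big)+O(h+\delta).\tag{12}$$

**Step 5: Averaging over cells.** Let $\bar\Psi(x)$ be the mean of $\Psi$ over $x+[0,S]^m$. Put $\tilde\psi(\xi)=\bar\Psi(\xi/g)$ for $\xi\in E$. This map is $C^1$. By (11), $\tilde\psi\circ\pi-\psi$ is bounded independently of $\psi$ and $\Omega$.

Suppose the ball of radius $g(S+1)\sqrt m$ about $\xi$ lies in $\Omega$, and put $x=\xi/g$. Fix a block $a$. Each partial derivative of $\bar\Psi$ in this block is $1/S$ times a difference of facet means. Move $x$ to a nearest integer point, and in these means round all blocks other than $a$ down to integers. This changes each derivative by $O(1/S)$.

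After these changes, the derivatives in block $a$ form the vector $(\mathbb Ev_l)_{l\le p}$. The expectation is over a random cell with free block $a$, chosen with probability proportional to its volume. Every cell involved lies within $(S+1)\sqrt m$ of $x$, so it is retained and satisfies (12).

Each coordinate has color $j$ with probability $\lambda_j$. Let $v^{(j)}$ be $(v_l)_l$ with the entries of other colors set to zero. Cauchy–Schwarz and (12) give
$$|\mathbb Ev^{(j)}|^2\le\lambda_j\,\mathbb E|v^{(j)}|^2\le\lambda_j\alpha^2\Big(\frac{\lambda_jp}{\Gamma_j^2}+n_j\Big)+O(h+\delta).$$
Apply the triangle inequality over the colors, and then sum the squares over the $M$ blocks. This yields
$$\|\nabla\bar\Psi(x)\|_F\le\alpha\sqrt m\sum_j\Big(\frac{\lambda_j}{\Gamma_j}+\sqrt{\frac{n_j}p}\Big)+O\Big(\frac1S+\sqrt{h+\delta}\Big).$$
Restriction to $E$ does not increase the Frobenius norm, and $m\le n/(1-\eta)$. By (9), we have $\|\nabla\tilde\psi(\xi)\|_F\le\sqrt n/\Gamma$ once $S$ is large and $h,\delta$ are small. This proves (M3). ∎

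## Appendix D. Proof of Lemma 4.1

Let $f:V\to\ell_2$ be $1$-Lipschitz. For nonnegative weights $w$ on the unordered pairs of $X$, put
$$\mathcal E_w=\min_{F|_V=f}\sum w_{xy}|F(x)-F(y)|^2,\qquad W=\sum w_{xy}\,d(x,y)^2.$$
Projection onto the convex hull of $f(V)$ does not increase any distance, so we may restrict $F$ to a compact convex set. The energy is convex in $F$ and linear in $w$. By the minimax theorem, it suffices to prove
$$\mathcal E_w\le P_b(D+1)^2\,W\quad\text{for all }w.\tag{13}$$
We use induction on $b$. The case $b=0$ is immediate.

**Weakening one piece.** Let $w^i$ be $w$ with the weights inside $A_i$ divided by $D$, and let $F_i$ attain $\mathcal E_{w^i}$. For a given pair $x,y$, put $r_i=D$ if the pair lies in $A_i$, and $r_i=1$ otherwise. At most one $r_i$ differs from $1$. For $F=\frac1b\sum_iF_i$, Cauchy–Schwarz gives
$$|F(x)-F(y)|^2\le\Big(\frac1b\sum_ir_i\Big)\Big(\frac1b\sum_i\frac{|F_i(x)-F_i(y)|^2}{r_i}\Big).$$
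Consequently,
$$\mathcal E_w\le\Big(1+\frac{D-1}b\Big)\frac1b\sum_i\mathcal E_{w^i}.\tag{14}$$

**Eliminating the weakened piece.** Let $q_i$ be the part of $W$ from pairs inside $A_i$. Let $2p_i$ be the part from pairs with exactly one endpoint in $A_i$. Then $\sum_i(p_i+q_i)\le W$.

Form a network on $A_i$ with the weights $w^i$. For each $a\in A_i$ and $y\notin A_i$, add a terminal $\tau=(a,y)$ joined to $a$ with weight $w_{ay}$. Eliminate the vertices of $A_i$ one at a time by the identity
$$\min_z\sum_sc_s|z-z_s|^2=\sum_{s<s'}\frac{c_sc_{s'}}{\sum_uc_u}|z_s-z_{s'}|^2,$$
deleting any vertex that is isolated. We obtain weights $\gamma_{\tau\tau'}\ge0$ on the pairs of terminals. For any terminal values, their $\gamma$-energy is the least energy of an extension to $A_i$.

We test this with two choices of values. The indicator of $\tau=(a,y)$, extended by zero, gives $\sum_{\tau'}\gamma_{\tau\tau'}\le w_{ay}$. Writing $\tau'=(a',y')$, we deduce
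$$\sum\gamma_{\tau\tau'}\big(d(a,y)+d(a',y')\big)^2\le4p_i.$$
Next let $\varphi$ be a noncontracting $D$-Lipschitz embedding of $A_i$. Give both $a$ and each terminal $(a,y)$ the value $\varphi(a)$. Since the inner weights were divided by $D$, this gives
$$\sum\gamma_{\tau\tau'}\,d(a,a')^2\le Dq_i.$$
By the triangle, Minkowski and Cauchy–Schwarz inequalities,
$$\sum\gamma_{\tau\tau'}\,d(y,y')^2\le\big(2\sqrt{p_i}+\sqrt{Dq_i}\big)^2\le(D+4)(p_i+q_i).$$

Define weights $w'$ on $X\setminus A_i$ by adding each $\gamma_{\tau\tau'}$ to $w_{yy'}$, discarding loops. Then $\mathcal E_{w'}=\mathcal E_{w^i}$, and
$$\sum w'd^2\le W-2p_i-q_i+(D+4)(p_i+q_i)\le W+(D+3)(p_i+q_i).$$
Apply the induction hypothesis to $X\setminus A_i$ and substitute into (14):
$$\mathcal E_w\le P_{b-1}(D+1)^2\Big(1+\frac{D-1}b\Big)\Big(1+\frac{D+3}b\Big)W\le P_b(D+1)^2\,W.$$
This proves (13). ∎
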